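\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\vta}{\vartheta^*}
\newcommand{\ep}{\varepsilon}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
\textbf{\Large How much of a midpoint diffusion parameter does one state\\ \smallskip
determine in nonlocal steady diffusion problems?}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

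\begin{abstract}
We study the recovery, from one state, of a nonlocal diffusion parameter that is evaluated at the midpoint of two interacting points in $\R^n$. The kernel is a smooth radial multiple of $|h|^{-n-2s}$, $0\le s<1$, truncated at the interaction radius $\ep$; if $n+4s<3$, it must vanish at that radius. The answer depends on the Fourier symbol $m(\rho)$ of the operator. Suppose that $m'>0$ on $(0,\infty)$, the source is smooth and positive, the volume constraint is Lipschitz and vanishes on the boundary of the domain, and $\ep$ is small. Then a smooth parameter is determined on compact subsets, among all measurable parameters with given positive bounds, up to an error $e^{-c/\ep}$. It is determined exactly if it is known in a fixed neighborhood of the boundary. Among Lipschitz parameters we obtain, up to the same exponential error, H\"older stability with exponent $1/3$, uniformly in $\ep$ and with a logarithmic loss if $s=0$, and an error estimate for Galerkin approximations. For a quadratic state on a ball we show that uniqueness fails, and we compute the best rate $c$ from the complex zeros of $m'(\rho)/\rho$. That rate is zero if $m'$ has a positive zero.
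\end{abstract}

\section{Introduction}
In peridynamics \cite{silling} and in nonlocal diffusion \cite{dglz}, material properties belong to pairs of points. A heterogeneous material is nevertheless usually described by a function of one point, and a simple way to use such a function is to evaluate it halfway between the two points. Given a kernel $\gamma_\ep$ supported in the ball of radius $\ep$, this leads to the operator
\begin{equation}\label{op}
\mcL_\vt u(x):=2\int_{\R^n}\big(u(y)-u(x)\big)\,\vt\Big(\frac{x+y}2\Big)\gamma_\ep(y-x)\,dy
\end{equation}
and, on a bounded domain $\Omega$, to the volume-constrained problem
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\mcL_\vt u=f&\qquad\mbox{on }\Omega\\
u=g&\qquad\mbox{on }\R^n\setminus\Omega.
\end{array}\right.
\end{equation}

D'Elia and Gunzburger \cite{dg} identify a two-point parameter $\vt(x,y)$ by matching the state to a target in $L^2(\Omega)$. In their computations they use the midpoint form \eqref{op}. They find the problem badly conditioned if the parameter is left free outside $\Omega$, and they obtain good reconstructions after tying those values to the interior ones. This raises the question of what one state determines about a midpoint parameter. For the local equation $-\dv(\vt\nabla u)=f$ with $f>0$, one state determines a Lipschitz parameter \cite{bcdpw}; see also \cite{falk,richter}. In \eqref{state}, however, the unknown lives on a larger set than the equation.

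To our knowledge this question has not been studied. The uniqueness theory for fractional equations, e.g., \cite{covi,grsu,uz}, treats potentials or parameters of product form, with exterior data and an infinite interaction radius. For a finite radius, a reaction coefficient is recovered from infinitely many sources in \cite{zd}, and the identifiability of translation-invariant kernels is analyzed in \cite{lay}. The error estimate \cite[Theorem 4.1]{dg} would imply a form of uniqueness even for two-point parameters, but it does not hold as stated; see Section \ref{sec:two}.

Our main contribution is to show that the answer is governed by the critical points of the symbol $m(\rho)$ of $-\mcL_1$ at $\ep=1$, through the number
$$
\tau:=\inf\big\{|\im\rho|\,:\,\rho\in\mathbb C\setminus\{0\},\ m'(\rho)=0\big\}.
$$
We use radial kernels of order $2s\in[0,2)$, which may jump at the interaction radius only if $n+4s\ge3$. For these, $\tau>0$ exactly when $m'>0$ on $(0,\infty)$. Suppose that this is the case, that the exact parameter $\vta$ is smooth, that $f$ is smooth, bounded, and positive, and that $g$ is Lipschitz and vanishes on $\partial\Omega$. For compact $E\subset\Omega$, small $\ep$, and all $\vt$ in a bounded Lipschitz class, we prove
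\begin{equation}\label{intro}
\|\vt-\vta\|_{L^2(E)}\le C\|u(\vt)-u(\vta)\|_{L^2(\Omega)}^{1/3}+Ce^{-c/\ep}\|\vt-\vta\|_{L^2(\Omega\setminus E)},
\end{equation}
with an additional logarithm in the first term if $s=0$. Here $C$ does not depend on $\ep$, and $c$ is any positive number below $2\tau d(E)$, where $d(E)$ measures the depth of $E$ in $\Omega$. No value of the parameter is assumed known. If the two states coincide, $\vt$ need not even be continuous.

The estimate cannot be improved in general. For a quadratic state on the unit ball, the largest deviation on the ball of radius $r$ among parameters with that same state is
$$
\exp\Big(-\frac{2\tau(1-r)+o(1)}{\ep}\Big)\qquad\mbox{as }\ep\to0.
$$
Thus, within our class of kernels, \eqref{intro} holds with some $c>0$ for all data as above if and only if $m'>0$ on $(0,\infty)$. The exponent $1/3$ is optimal for $n\ge2$.

Replacing \eqref{state} by its local limit would leave an error that is a power of $\ep$. Instead, we factor the map $b\mapsto\mcL_bu$ into a convolution with symbol $m'(\rho)/2\rho$ and a perturbation of the transport operator of the local theory. The perturbation remains small under weights that vary exponentially on the scale $\ep$.

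Section \ref{sec:pre} collects the properties of the kernel and of the state. Section \ref{sec:id} contains the proof of \eqref{intro}, and Section \ref{sec:fe} applies it to the discrete control problem. Section \ref{sec:ex} contains the lower bounds, and Section \ref{sec:con} lists what remains open.

\section{Kernels, symbols, and volume-constrained problems}\label{sec:pre}
\subsection{Notation}
Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain, $0<\ep\le1$, and $\delta:=\ep/2$. The norm and pairing of $L^2(\R^n)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $B_r$ is the ball of radius $r$ about the origin. We write $\jp\zeta=(1+|\zeta|^2)^{1/2}$ and $\widehat v(\zeta)=\int v(x)e^{-i\zeta\cdot x}dx$, and $p(D)$ is the Fourier multiplier with symbol $p$. Constants $C$ never depend on $\ep$.

\subsection{The kernel}
We take $\gamma_\ep(h)=\ep^{-n-2}\gamma(h/\ep)$, where
\begin{equation}\label{kernel}
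\gamma(h)=\frac{\omega(|h|)}{|h|^{n+2s}}\,\mathbf 1_{B_1}(h),\qquad 0\le s<1,\qquad\int h_1^2\,\gamma(h)\,dh=1.
\end{equation}
Here $\omega\in C^\infty(\R)$ is even and non-negative on $[0,1]$, and $\omega(0)>0$. If $\omega>0$ on $[0,1]$, then $s>0$ and $s=0$ fall under Cases 1 and 2 of \cite{dg}, respectively. For the upper bounds we assume that
\begin{equation}\label{edge}
\omega(1)=0\qquad\mbox{or}\qquad n+4s\ge3.
\end{equation}
Define
$$
m(\rho):=2\int(1-\cos\rho h_1)\gamma(h)\,dh,\qquad \kappa(\rho):=\frac{m'(\rho)}{2\rho},\qquad
k(h):=\mathbf 1_{B_1}(h)\int_{|h|}^1\omega(r)r^{1-n-2s}\,dr.
$$
Then $k\in L^1$ and $\nabla k=-h\gamma$ away from the origin. An integration by parts gives $\widehat k(\xi)=\kappa(|\xi|)$. In particular, $\kappa$ is an even, non-constant entire function of exponential type with $\kappa(0)=1$. By Hadamard's factorization theorem it has zeros, and $\tau$ is their distance from the real axis.

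We set $\ell(\rho):=1$ if $s>0$ and $\ell(\rho):=\log(3+\rho)$ if $s=0$. For constant $\omega$, the asymptotics of $m$ used in the next proof can be found in \cite{aa}.

\begin{lemma}\label{lem:real}
For $\rho\ge0$ we have $m(\rho)\le\rho^2$ and
\begin{equation}\label{mb}
C^{-1}\rho^2\jp\rho^{2s-2}\le m(\rho)\le C\rho^2\jp\rho^{2s-2}\ell(\rho),\qquad|\kappa(\rho)|\le C\jp\rho^{2s-2}.
\end{equation}
Under \eqref{edge}, $\rho^{2-2s}\kappa(\rho)$ has a positive limit as $\rho\to\infty$. If moreover $\omega$ is non-increasing on $[0,1]$, then $m'>0$ on $(0,\infty)$.
\end{lemma}
\begin{proof}
The first bound follows from the normalization in \eqref{kernel}. Let
$$
P(t)=2\int_{S^{n-1}}(1-\cos ty_1)\,dS(y),\qquad P_\infty=2|S^{n-1}|.
$$
Then $m(\rho)=\int_0^1P(\rho r)\omega(r)r^{-1-2s}dr$. Using $\rho\partial_\rho P(\rho r)=r\partial_rP(\rho r)$ and integrating by parts, we find
\begin{equation}\label{mprime}
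\rho\,m'(\rho)=2s\,m(\rho)+\omega(1)P(\rho)-\int_0^1P(\rho r)\omega'(r)r^{-2s}\,dr.
\end{equation}
The last two terms are bounded because $\omega'(r)=O(r)$. If $s>0$, dominated convergence gives $\rho^{-2s}m(\rho)\to\omega(0)\int_0^\infty P(t)t^{-1-2s}dt$, so $\rho^{1-2s}m'(\rho)$ has a positive limit.

If $s=0$, the last term tends to $P_\infty(\omega(0)-\omega(1))$ by the Riemann--Lebesgue lemma. Also, $P(\rho)\to P_\infty$ for $n\ge2$, and $P(\rho)=P_\infty(1-\cos\rho)$ for $n=1$. Hence $m(\rho)/\log\rho\to P_\infty\omega(0)$ in all cases, and $\rho m'(\rho)\to P_\infty\omega(0)$ under \eqref{edge}.

Because $m>0$ on $(0,\infty)$ and $m(\rho)\sim\rho^2$ at the origin, \eqref{mb} follows. Finally, if $\omega'\le0$, all three terms in \eqref{mprime} are non-negative. The first is positive if $s>0$, the second if $\omega(1)>0$ and $n\ge2$, and the third if $\omega(1)=0$.
\end{proof}

In particular, \eqref{edge} and $m'>0$ hold for the fractional kernel tested in \cite{dg}, for which $n=1$, $s=0.7$, and $\omega$ is constant.

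\begin{lemma}\label{lem:complex}
Assume \eqref{edge}. The infimum defining $\tau$ is attained, so $\tau>0$ if and only if $m'>0$ on $(0,\infty)$. For $\zeta\in\mathbb C^n$ with $|\im\zeta|\le T$,
\begin{align}
|\widehat{h^\alpha\gamma}(\zeta)|&\le C_T\jp\zeta^{2s-2}&&\mbox{if }|\alpha|=2,\label{upper}\\
|\widehat k(\zeta)|&\ge C_T^{-1}\jp\zeta^{2s-2}&&\mbox{if }T<\tau.\label{lower}
\end{align}
\end{lemma}
\begin{proof}
Let $\zeta=\xi+i\eta$. For \eqref{upper} we may assume $|\xi|\ge1$. Split $e^{\eta\cdot h}h^\alpha\gamma$ with a smooth dyadic partition of unity. A piece supported where $|h|\sim2^{-j}$, away from the unit sphere, has Fourier transform at most $C2^{-j(2-2s)}\min\{1,(2^{-j}|\xi|)^{-3}\}$. These bounds sum to $C|\xi|^{2s-2}$.

The remaining piece is smooth on $\overline B_1$. Two integrations by parts in the direction of $\xi$ express its transform as $O(|\xi|^{-2})$ plus $|\xi|^{-1}$ times the transform of a smooth density on the unit sphere. That density vanishes if $\omega(1)=0$, and its transform is always $O(|\xi|^{-(n-1)/2})$ by stationary phase. Since $n+4s\ge3$ means $(n+1)/2\ge2-2s$, we obtain \eqref{upper}.

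By \eqref{upper}, $m''(\rho)=2\widehat{h_1^2\gamma}(\rho e_1)=O(\jp\rho^{2s-2})$ in every horizontal strip. Thus $m'(t+it')=m'(t)+O(t^{2s-2})$ for $|t'|\le T$ and $t\to\infty$. Lemma \ref{lem:real} now gives $|\kappa(\rho)|\ge C^{-1}\jp\rho^{2s-2}$ for large $|\rho|$ in the strip. Each strip therefore contains finitely many zeros, and the bound holds in the whole strip if $T<\tau$. By analytic continuation, $\widehat k(\zeta)=\kappa(\rho)$ when $\rho^2=\zeta\cdot\zeta$. For such $\rho$ we have $|\rho|\le|\zeta|$ and $2(\im\rho)^2=|\rho|^2-\operatorname{Re}\rho^2\le2|\eta|^2$, which proves \eqref{lower}.
\end{proof}

\subsection{Energy spaces}
For a bounded function $b$, of any sign, let
$$
\mcB_b(u,v):=\iint b\Big(\frac{x+y}2\Big)\big(u(y)-u(x)\big)\big(v(y)-v(x)\big)\gamma_\ep(y-x)\,dy\,dx.
$$
This form defines $-\mcL_b$ weakly. We set $|||v|||^2=\mcB_1(v,v)$ and
$$
V:=\{v\in L^2(\R^n):|||v|||<\infty\},\qquad V_c:=\{v\in V:v=0\mbox{ a.e. outside }\Omega\}.
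$$
The symbol of $-\mcL_1$ is $m_\ep(\xi)=\ep^{-2}m(\ep|\xi|)=\int|1-e^{i\xi\cdot h}|^2\gamma_\ep\,dh$, so $\sqrt{m_\ep}$ is subadditive. Let $W:=1+m_\ep$. Lemma \ref{lem:real} gives $|\nabla W|\le C\jp\xi^{-1}W$ and
\begin{gather}
C^{-1}\min\{|\xi|^2,\ep^{-2}\}\le m_\ep(\xi)\le|\xi|^2,\label{meps}\\
W(\eta+\xi)\le2\jp\xi^2W(\eta),\qquad|W(\eta+\xi)-W(\eta)|\le C\jp\xi^4\jp\eta^{-1}W(\eta).\label{temp}
\end{gather}
For $v\in V_c$ we have $|\widehat v|^2\le|\Omega|\,\|v\|^2$. A fixed small ball therefore carries at most half of $\int|\widehat v|^2$, and \eqref{meps} yields the Poincar\'e inequality $\|v\|\le C|||v|||$.

Given $0<\vt_0<\vt_1$ and $L>0$, the admissible sets are
$$
\mcC_0:=\{\vt\in L^\infty(\R^n):\vt_0\le\vt\le\vt_1\},\qquad\mcC:=\{\vt\in\mcC_0:\|\nabla\vt\|_\infty\le L\}.
$$
For $\vt\in\mcC$ and smooth $v$,
$$
(\mcL_\vt v-\vt\mcL_1v)(x)=2\int\big(\vt(x+h/2)-\vt(x)\big)\big(v(x+h)-v(x)\big)\gamma_\ep(h)\,dh.
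$$
By the Cauchy--Schwarz inequality, this has $L^2$ norm at most $C|||v|||$. The identity extends by density to $v\in V$, since multiplication by $\vt^{\pm1}$ is bounded on $V$ and $V'$. Hence
\begin{equation}\label{graph}
C^{-1}\|W(D)v\|\le\|\mcL_\vt v\|+|||v|||+\|v\|\le C\|W(D)v\|\qquad\forall\,v\in V,\ \vt\in\mcC,
\end{equation}
where the terms are finite or infinite together.

\subsection{The state and its interior regularity}
Our assumptions on the data and on the exact parameter are
\begin{equation}\label{data}
\begin{array}{l}
\vta\in\mcC\cap C^\infty(\R^n),\qquad f\in C^\infty(\Omega)\cap L^\infty(\Omega),\qquad f>0\mbox{ in }\Omega,\\[1mm]
g\mbox{ is Lipschitz on }\R^n\mbox{ with compact support},\qquad g=0\mbox{ on }\partial\Omega.
\end{array}
\end{equation}
None of these functions depends on $\ep$. For $\vt\in\mcC_0$, the Lax--Milgram theorem gives a unique state $u(\vt)\in g+V_c$ with
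\begin{equation}\label{weak}
\mcB_\vt(u(\vt),v)=\int_\Omega fv\,dx\qquad\forall\,v\in V_c,
\end{equation}
and $\|u(\vt)\|+|||u(\vt)|||\le C$. We write $u^*=u(\vta)$. Let $u_0\in H^1_0(\Omega)$ solve $-\dv(\vta\nabla u_0)=f$. By classical elliptic theory, $u_0$ is smooth and positive in $\Omega$, continuous on $\overline\Omega$, and zero on $\partial\Omega$.

\begin{lemma}\label{lem:reg}
Assume \eqref{data}. For every $j$ and every $\Omega'\Subset\Omega$, the state $u^*$ belongs to $C^j(\overline{\Omega'})$ for small $\ep$ and converges to $u_0$ in that space as $\ep\to0$.
\end{lemma}
\begin{proof}
Only the values of $\vta$ within distance $1/2$ of $\Omega$ matter, so we may take $\vta$ constant outside a compact set. For $b=e^{i\xi\cdot x}$ and $v=e^{i\eta\cdot x}$ we have $-\mcL_bv=\big(m_\ep(\eta+\xi/2)-m_\ep(\xi/2)\big)bv$. Therefore
$$
-\mcL_{\vta}v=\vta m_\ep(D)v+qv+Qv,
$$
where $q=-m_\ep(D/2)\vta$ is bounded in every $C^j(\R^n)$, uniformly in $\ep$, and $Q$ corresponds to the symbol $m_\ep(\eta+\xi/2)-m_\ep(\eta)$. Put $\|v\|_{(j)}=\|W(D)v\|_{H^j}$. The Fourier transforms of $\vta$ and of any $\chi\in C_c^\infty$ are measures with finite moments. Thus \eqref{temp} and Young's inequality give
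\begin{equation}\label{comm}
\|Qv\|_{H^j}+\|[m_\ep(D),\chi]v\|_{H^j}+\|\chi v\|_{(j-1)}\le C\|v\|_{(j-1)},\qquad j\ge0.
\end{equation}

We claim that, for each $j\ge-1$ and $\chi\in C_c^\infty(\Omega)$, the norm $\|\chi u^*\|_{(j)}$ is bounded for small $\ep$. For $j=-1$ this follows from the energy bound, since $W^{1/2}\le\jp\xi$. Assume the claim for $j-1$. Take $\chi'\in C_c^\infty(\Omega)$ equal to one near $\supp\chi$, and set $v=\chi'u^*$ and $w=\chi u^*$. For small $\ep$ we have $-\chi\mcL_{\vta}v=\chi f$, so
\begin{equation}\label{loc}
m_\ep(D)w+\frac q{\vta}w=\frac\chi{\vta}(f-Qv)+[m_\ep(D),\chi]v=:F.
\end{equation}
By \eqref{comm}, $F$ is bounded in $H^j$. Fix $\Lambda\ge1$ such that multiplication by $q/\vta$ has norm at most $\Lambda/2$ on both $L^2$ and $H^j$, and let $p=\max\{m_\ep,\Lambda\}$. For small $\ep$, \eqref{meps} shows that $p-m_\ep$ is bounded and supported in a fixed ball. The right-hand side of
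$$
w+p(D)^{-1}\Big(\frac q{\vta}w\Big)=p(D)^{-1}\big(F+(p-m_\ep)(D)w\big)
$$
is thus bounded in $H^j$. The Neumann series for this equation converges in both $L^2$ and $H^j$, so $w$ is bounded in $H^j$. By \eqref{loc}, so is $W(D)w$, and the claim follows.

By Sobolev embedding, every sequence $\ep\to0$ has a subsequence along which $u^*$ converges to some $\bar u$, weakly in $L^2(\R^n)$ and in every $C^j(\overline{\Omega'})$. By \eqref{meps} and the energy bound, $\bar u\in H^1(\R^n)$. Also $\bar u=g$ outside $\Omega$, so $\bar u|_\Omega\in H_0^1(\Omega)$. Taylor's formula gives $\mcL_{\vta}u^*=\dv(\vta\nabla u^*)+O(\ep)$ on compact subsets of $\Omega$. Hence $\bar u=u_0$ in $\Omega$.
\end{proof}

\section{The identification problem}\label{sec:id}
We first explain why the parameter must have some structure, and then prove the stability estimate.

\subsection{Two-point parameters}\label{sec:two}
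Let $\omega$ be constant and $s>0$. Take $0\ne u\in C_c^\infty(\Omega)$, $f=-\mcL_1u$, and $g=0$. Choose balls $O_1,O_2\subset\Omega$ such that $|x-y|<\ep$ and $u(x)\ne u(y)$ on $O_1\times O_2$. Choose non-zero $\varphi_i\in C_c^\infty(O_i)$ orthogonal to $1$ and $u$, and put
$$
b(x,y)=|x-y|^{n+2s}\big(\varphi_1(x)\varphi_2(y)+\varphi_2(x)\varphi_1(y)\big).
$$
Then $\int(u(y)-u(x))b(x,y)\gamma_\ep(y-x)\,dy=0$ for all $x$. For small $t$, the smooth symmetric parameters $1$ and $1+tb$ both match the target $u$ exactly.

Theorem 4.1 in the arXiv version of \cite{dg} would force the discrete optimal parameters to converge to both, in $L^1$ with the weight $(u(y)-u(x))^2\gamma_\ep(y-x)$. This is impossible. The proof given there uses the sign of the parameter error, a function of two points, as a factor in a test function of one point. We do not use that theorem.

\subsection{Stability for midpoint parameters}
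The proof rests on three lemmas. Let
$$
\mcK v(z):=\int k(h)v(z+\delta h)\,dh,\qquad\mbox{so that}\quad\mcK=\widehat k(\delta D).
$$
For an amplitude $a(z,h)=O(|h|^2)$, define the operator $R_a$ by
$$
(R_ab,v):=\iint b(z)a(z,h)\gamma(h)v(z+\delta h)\,dh\,dz.
$$

\begin{lemma}\label{lem:fac}
Let $b\in L^\infty(\R^n)$ and $\chi\in C_c^\infty(\R^n)$, and let $u\in V$ be of class $C^3$ within distance $2\ep$ of $\supp\chi$. Set $[u](z,h)=u(z+\delta h)-u(z-\delta h)$ and
$$
a_1=2\ep^{-3}\big([u]-\ep h\cdot\nabla u(z)\big),\qquad a_2=2\ep^{-2}[u]\,\big(\chi(z+\delta h)-\chi(z)\big).
$$
Then, for smooth $v$,
\begin{equation}\label{fac}
\mcB_b(u,\chi v)=\int\chi b\,\nabla u\cdot\nabla\mcK v\,dz+\ep\big(R_{a_1}(\chi b),v\big)+\big(R_{a_2}b,v\big).
\end{equation}
\end{lemma}
\begin{proof}
Substitute $x=z-\delta h$ and $y=z+\delta h$. Because $[u]$ is odd in $h$,
$$
\mcB_b(u,\chi v)=\frac2{\ep^2}\iint b(z)\,[u]\,\big((\chi v)(z+\delta h)-(\chi v)(z)\big)\gamma(h)\,dh\,dz.
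$$
The last difference equals $\chi(z)\big(v(z+\delta h)-v(z)\big)+\big(\chi(z+\delta h)-\chi(z)\big)v(z+\delta h)$. The second summand produces $R_{a_2}$. In the first we insert $[u]=\ep h\cdot\nabla u+\ep^3a_1/2$. The part with $a_1$ produces $\ep R_{a_1}$, since $a_1\gamma$ is odd and integrable in $h$ and so $v(z)$ drops out. For the remaining part, $h\gamma=-\nabla k$ gives
$$
\int h\gamma(h)\big(v(z+\delta h)-v(z)\big)dh=\delta\,\nabla\mcK v(z).
$$
There is no boundary term, because $k=0$ on the unit sphere and $|h|^nk(h)\to0$ at the origin.
\end{proof}

The next lemma removes the factor $\mcK$ from the two remainders. Its use of complex frequency shifts goes back to Combes and Thomas \cite{ct}.

\begin{lemma}\label{lem:wt}
Assume \eqref{edge} and let $0\le\lambda<\tau$. Suppose that $a$ has bounded continuous derivatives up to order $n+6$ on $\R^n\times\overline B_2$, and that $a$ and $\nabla_ha$ vanish at $h=0$. Then $R_a=\mcK S_a$ on $L^2(\R^n)$, where
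$$
\|S_ab\|_{H^1}\le C\|b\|_{H^1},\qquad\|\phi S_ab\|\le C\|\phi b\|
$$
for every bounded positive $\phi\in C^1(\R^n)$ with $|\nabla\log\phi|\le\lambda/\delta$. The constant depends only on $\gamma$, $\lambda$, and $\|a\|_{C^{n+6}}$.
\end{lemma}
\begin{proof}
By Taylor's formula, $a=\sum_{|\alpha|=2}h^\alpha a_\alpha(z,h)$ with $a_\alpha$ bounded in $C^{n+4}$. Multiply $a_\alpha$ by a cutoff in $h$ that equals one on $B_1$ and is supported in $B_2$, and expand in a Fourier series on $[-\pi,\pi]^n$. For $|h|\le1$ this gives
$$
a(z,h)=\sum_{|\alpha|=2}\sum_{p\in\mathbb Z^n}a_{\alpha p}(z)h^\alpha e^{ip\cdot h},\qquad\|a_{\alpha p}\|_{W^{1,\infty}}\le C\jp p^{-n-3}.
$$
Taking Fourier transforms, we obtain $R_a=\mcK S_a$ with
$$
S_ab=\sum_{\alpha,p}\sigma_{\alpha p}(\delta D)(a_{\alpha p}b),\qquad\sigma_{\alpha p}(\zeta)=\frac{\widehat{h^\alpha\gamma}(\zeta-p)}{\widehat k(\zeta)}.
$$
Fix $T\in(\lambda,\tau)$. By Lemma \ref{lem:complex}, $\sigma_{\alpha p}$ is holomorphic for $|\im\zeta|<\tau$ and bounded by $C\jp p^2$ for $|\im\zeta|\le T$. The series therefore converges in operator norm on $L^2$ and on $H^1$.

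For compactly supported $w\in L^2$ and real $|\eta|\le T$, the Paley--Wiener theorem for tubes and Plancherel's identity give
$$
\|e^{\eta\cdot x/\delta}\sigma_{\alpha p}(\delta D)w\|\le C\jp p^2\|e^{\eta\cdot x/\delta}w\|.
$$
Let $\mathbf 1_i$ be the indicator of the cube $\delta(i+[0,1)^n)$, $i\in\mathbb Z^n$. Choosing $\eta$ of length $T$ in the direction of $i-j$, we find
$$
\|\mathbf 1_i\,\sigma_{\alpha p}(\delta D)\mathbf 1_j\|_{L^2\to L^2}\le C\jp p^2e^{-T|i-j|}.
$$
The values of $\phi$ on cubes $i$ and $j$ differ by a factor of at most $Ce^{\lambda|i-j|}$. Since $T>\lambda$, Young's inequality on $\mathbb Z^n$ yields $\|\phi\,\sigma_{\alpha p}(\delta D)w\|\le C\jp p^2\|\phi w\|$ for all $w\in L^2$. Summing over $\alpha$ and $p$ completes the proof.
\end{proof}

The third lemma is a weighted form of the energy identity of the local theory; cf. \cite[Theorem 2.2]{bcdpw} and \cite{falk}.

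\begin{lemma}\label{lem:tr}
Let $u\in C^2(\Omega')$ satisfy $F:=-\dv(\vta\nabla u)\ge f_0>0$ on an open set $\Omega'$. Let $\phi\in C^1(\Omega')$ be positive, with $\nabla\phi\cdot\nabla u\ge0$. Then
$$
\|\phi w\|\le\frac{2\vt_1}{f_0}\|\phi\dv(w\nabla u)\|\qquad\forall\,w\in C_c^1(\Omega').
$$
\end{lemma}
\begin{proof}
With $v=w/\vta$, we have $-\dv(w\nabla u)=Fv-\vta\nabla u\cdot\nabla v$. Integrating by parts,
$$
-\int\dv(w\nabla u)\,v\phi^2\,dx=\frac12\int v^2\big(F\phi^2+\vta\nabla u\cdot\nabla\phi^2\big)dx\ge\frac{f_0}2\|\phi v\|^2.
$$
The Cauchy--Schwarz inequality gives the result.
\end{proof}

The weights will be increasing functions of the state, which leads to the following notion of depth. For a non-empty compact set $E\subset\Omega$, let $d(E)$ be the supremum of the numbers $d_0$ for which there exist $0<t_1<t_2<\min_Eu_0$ and a non-decreasing $\Psi\in C^\infty(\R)$ with
\begin{equation}\label{Psi}
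\Psi=0\mbox{ on }(-\infty,t_1],\qquad\Psi=d_0\mbox{ on }[t_2,\infty),\qquad|\nabla(\Psi\circ u_0)|\le1\mbox{ in }\Omega.
\end{equation}
Because $\{u_0\ge t_1\}$ is compact in $\Omega$, we have $0<d(E)\le\operatorname{dist}(E,\partial\Omega)$. Equality holds if $\Omega$ is a ball and $\vta$ and $f$ are radial, since the distance to the boundary is then an increasing function of $u_0$, smooth away from the center. We also define the increasing function
$$
\Phi(t):=\big(t\,\ell(1/t)\big)^{1/3},\qquad\Phi(0):=0,
$$
which equals $t^{1/3}$ if $s>0$.

\begin{thm}\label{thm:main}
Assume \eqref{kernel}, \eqref{edge}, \eqref{data}, and $m'>0$ on $(0,\infty)$. Let $E\subset\Omega$ be compact and let $0<c<2\tau d(E)$. There exist $C$ and $\ep_0>0$ such that, for all $\ep\le\ep_0$ and all $\vt\in\mcC$,
\begin{equation}\label{main}
\|\vt-\vta\|_{L^2(E)}\le C\,\Phi\big(\|u(\vt)-u^*\|_{L^2(\Omega)}\big)+Ce^{-c/\ep}\|\vt-\vta\|_{L^2(\Omega\setminus E)}.
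\end{equation}
The estimate also holds for every $\vt\in\mcC_0$ with $u(\vt)=u^*$. In particular, if such a $\vt$ equals $\vta$ on $\Omega\setminus E$, then it equals $\vta$ almost everywhere in $\Omega$.
\end{thm}
\begin{proof}
We first construct the weight. Choose $0<\lambda'<\lambda<\tau$ and $\Psi$ as in \eqref{Psi} with $2\lambda'd_0\ge c$. Let $U=\{u_0>t_1/2\}$, so that $E\subset U\Subset\Omega$. Set $\psi=\Psi(u^*)$ on $U$ and $\psi=0$ elsewhere. By Lemma \ref{lem:reg}, for small $\ep$ the function $\psi$ vanishes near $\partial U$, equals $d_0$ on $E$, and satisfies $|\nabla\psi|\le\lambda/\lambda'$. Hence $\phi=\exp(\lambda'(\psi-d_0)/\delta)$ satisfies
$$
\phi\le1,\qquad\phi=1\mbox{ on }E,\qquad\phi\le e^{-c/\ep}\mbox{ outside }U,\qquad|\nabla\log\phi|\le\lambda/\delta.
$$
Take $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline U$, and an open set $\Omega'$ with $\supp\chi\subset\Omega'\Subset\Omega$. On $\Omega'$ we have $\nabla\phi\cdot\nabla u^*\ge0$, and $-\dv(\vta\nabla u^*)\to f$ uniformly. Writing $\mcA w=-\dv(w\nabla u^*)$, we obtain from Lemma \ref{lem:tr}
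\begin{equation}\label{carl}
\|\phi w\|\le C\|\phi\mcA w\|\qquad\forall\,w\in C_c^1(\Omega').
\end{equation}

Next we derive an equation for $\beta=\chi b$, where $b=\vt-\vta$. Let $u=u(\vt)$. Subtracting the two equations \eqref{weak} gives
\begin{equation}\label{diff}
\mcB_b(u^*,\chi v)=\mcB_\vt(u^*-u,\chi v)\qquad\forall\,v\in C^\infty(\R^n).
\end{equation}
We apply Lemma \ref{lem:fac} to the left-hand side. For small $\ep$, nothing in \eqref{fac} or \eqref{carl} changes if $u^*$ is multiplied by a fixed cutoff in $C_c^\infty(\Omega)$ equal to one on $\Omega'$. We make this replacement in $\mcA$, $a_1$, and $a_2$. Lemma \ref{lem:reg} with $j=n+9$ and Taylor's formula then show that $a_1$ and $a_2$ satisfy the hypotheses of Lemma \ref{lem:wt} uniformly in $\ep$.

Moreover, $a_2(z,\cdot)=0$ unless $z$ is within distance $\ep$ of $\supp\nabla\chi$. Thus $R_{a_2}b=R_{a_2}(\chi_2b)$ for a fixed $\chi_2\in C_c^\infty(\Omega\setminus\overline U)$. For a Schwartz function $w$, \eqref{lower} shows that $v=\mcK^{-1}w$ belongs to every $H^j(\R^n)$. With this choice, \eqref{diff} becomes the identity of distributions
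\begin{equation}\label{eqb}
\mcA\beta=G-H\qquad\mbox{on }\R^n,
\end{equation}
where
$$
(G,w)=\mcB_\vt(u^*-u,\chi\mcK^{-1}w),\qquad H=\ep S_{a_1}\beta+S_{a_2}(\chi_2b).
$$
By Lemma \ref{lem:wt},
\begin{equation}\label{H}
\|\phi H\|\le C\ep\|\phi\beta\|+Ce^{-c/\ep}\|b\|_{L^2(\Omega\setminus E)}.
\end{equation}

Let $J_\mu$ be convolution with a standard even mollifier supported in $B_\mu$. Here $\mu\le\mu_0\le1$, with $\mu_0$ fixed so that $J_\mu\beta$ is supported in $\Omega'$. By \eqref{eqb},
$$
\mcA J_\mu\beta=J_\mu G+[\mcA,J_\mu]\beta+(H-J_\mu H)-H.
$$
We apply \eqref{carl} to $J_\mu\beta$ and use $\phi\le1$ and \eqref{H}. For small $\ep$ the term $C\ep\|\phi\beta\|$ is absorbed on the left, which leaves
\begin{equation}\label{key}
\|b\|_{L^2(E)}\le\|\phi\beta\|\le C\big(\|J_\mu G\|+r_\mu+e^{-c/\ep}\|b\|_{L^2(\Omega\setminus E)}\big),
\end{equation}
where $r_\mu=\|\beta-J_\mu\beta\|+\|[\mcA,J_\mu]\beta\|+\|H-J_\mu H\|$.

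If $\vt\in\mcC_0$ and $u=u^*$, then $G=0$. Since $\beta,H\in L^2$, Friedrichs' commutator lemma gives $r_\mu\to0$ as $\mu\to0$. This proves \eqref{main} in that case.

Now let $\vt\in\mcC$. Then $\beta$ and, by Lemma \ref{lem:wt}, $H$ are bounded in $H^1$. For a Lipschitz function $X$ we have $\|[X,J_\mu]w\|\le\mu\|\nabla X\|_\infty\|w\|$. Applying this to the coefficients of $\mcA=-\nabla u^*\cdot\nabla-\Delta u^*$, we obtain $r_\mu\le C\mu$. By \eqref{graph} and the first inequality in \eqref{temp},
$$
|(J_\mu G,w)|\le\|u-u^*\|\,\|\mcL_\vt(\chi\mcK^{-1}J_\mu w)\|\le C\|u-u^*\|\,\|W(D)\mcK^{-1}J_\mu w\|.
$$
By \eqref{mb} and \eqref{lower}, $W(\xi)/\widehat k(\delta\xi)\le C\jp\xi^2\ell(|\xi|)$. Thus, with $t=\|u-u^*\|$,
$$
\|J_\mu G\|+r_\mu\le C\big(t\,\mu^{-2}\ell(1/\mu)+\mu\big).
$$
The case $t=0$ has been treated. If $0<\Phi(t)\le\mu_0$, choose $\mu=\Phi(t)$. Then $\mu\ge t$, so the right-hand side is at most $C\Phi(t)$, and \eqref{key} gives \eqref{main}. If $\Phi(t)>\mu_0$, then \eqref{main} follows from $|b|\le\vt_1$.
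\end{proof}

For the local equation, exponents of the form $r/(r+2)$ go back to Falk \cite{falk}, under stronger hypotheses on the states; see the discussion in \cite[Section 1]{bcdpw}. Theorem \ref{thm:main} shows that the value $1/3$ persists for midpoint parameters, whatever the order $2s>0$ of the operator.

\section{Finite dimensional approximation}\label{sec:fe}
We apply Theorem \ref{thm:main} to the discrete control problem of \cite{dg}, posed for midpoint parameters. Let $V_c^N\subset V_c$ be finite dimensional, and let $u_N(\vt)\in g+V_c^N$ be the Galerkin solution of \eqref{weak}. Let $\mcC^M\subset\mcC$ be a non-empty closed subset of a finite dimensional space. Given an observation with $\|u_{\rm obs}-u^*\|_{L^2(\Omega)}\le\nu$, consider
\begin{equation}\label{disc}
\min_{\vt_M\in\mcC^M}\ \frac12\int_\Omega\big(u_N(\vt_M)-u_{\rm obs}\big)^2dx.
\end{equation}
A minimizer exists by compactness. The discretization errors are measured by
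$$
\mathcal E_N:=\sup_{\vt\in\mcC}\|u(\vt)-u_N(\vt)\|_{L^2(\Omega)},\qquad\mathcal F_M:=\min_{\vt_M\in\mcC^M}\|\vta-\vt_M\|_\infty.
$$

\begin{thm}\label{thm:fe}
Under the assumptions of Theorem \ref{thm:main}, for $\ep\le\ep_0$ every solution $\vt_M^*$ of \eqref{disc} satisfies
$$
\|\vt_M^*-\vta\|_{L^2(E)}\le C\,\Phi(\nu+\mathcal E_N+\mathcal F_M)+Ce^{-c/\ep},
$$
where $C$ is independent of $N$, $M$, $\nu$, and $\ep$.
\end{thm}
\begin{proof}
As in \cite[Lemma 3.1]{dg}, testing the difference of two state equations with the difference of the states gives
\begin{equation}\label{lip}
|||u(\vt)-u(\vt')|||\le C\|\vt-\vt'\|_\infty.
\end{equation}
Let $\vt_M$ attain $\mathcal F_M$. By optimality, \eqref{lip}, and the Poincar\'e inequality, with all norms in $L^2(\Omega)$,
\begin{align*}
\|u(\vt_M^*)-u^*\|&\le\mathcal E_N+\nu+\|u_N(\vt_M^*)-u_{\rm obs}\|\\
&\le\mathcal E_N+\nu+\|u_N(\vt_M)-u_{\rm obs}\|\le2\mathcal E_N+2\nu+C\mathcal F_M.
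\end{align*}
The result now follows from \eqref{main}.
\end{proof}

For fixed $\ep$, the states $u(\vt)$, $\vt\in\mcC$, form a compact subset of $V$, by \eqref{lip} and the Arzel\`a--Ascoli theorem on a neighborhood of $\overline\Omega$. C\'ea's lemma then gives $\mathcal E_N\to0$ whenever the spaces $V_c^N$ approximate every element of $V_c$.

\section{Explicit tests of sharpness}\label{sec:ex}
Quadratic states allow an exact computation, because the amplitude $a_1$ vanishes. We assume $\vt_0<1<\vt_1$ and use the data set
\begin{equation}\label{ball}
\Omega=B_1,\qquad\vta=1,\qquad f=n,\qquad g\in C_c^\infty(\R^n),\quad g=\tfrac12(1-|x|^2)\mbox{ on }B_3.
\end{equation}
Then $u^*=g$ for every $\ep$, $u_0=g|_\Omega$, and $d(\overline B_r)=1-r$. Lemma \ref{lem:fac}, with $\chi=1$ on $B_2$ and $v\in C_c^\infty(\Omega)$, gives
\begin{equation}\label{exact}
-\mcL_bu^*=\mcK\dv(xb)\qquad\mbox{in }\Omega.
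\end{equation}
For smooth $b$ this holds pointwise and may be tested with any $v\in V_c$. The operator $\mcK$ is of the type that relates nonlocal gradients to classical ones \cite{bcm}. The perturbations constructed below are therefore close relatives of the non-constant functions with zero nonlocal gradient studied in \cite{ks}.

\subsection{Non-uniqueness and its exact rate}
For $0<r<1$, define the ambiguity left by the state as
$$
\mathcal U_\ep(r):=\sup\big\{\|\vt-1\|_{L^2(B_r)}\,:\,\vt\in\mcC,\ u(\vt)=u^*\big\}.
$$

\begin{thm}\label{thm:rate}
Consider the data \eqref{ball} and any kernel \eqref{kernel}. For each zero $\rho$ of $\kappa$ there is a constant $C$ such that
\begin{equation}\label{amb}
\mathcal U_\ep(r)\ge C^{-1}\ep^{2+n/2}\,e^{-2|\im\rho|(1-r)/\ep}\qquad\mbox{for }0<\ep\le r<1.
\end{equation}
In particular, the state does not determine the parameter on $B_r$. If \eqref{edge} holds, then
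\begin{equation}\label{limit}
\lim_{\ep\to0}\ep\log\mathcal U_\ep(r)=-2\tau(1-r),
\end{equation}
and this limit is negative if and only if $m'>0$ on $(0,\infty)$.
\end{thm}
\begin{proof}
As $\kappa$ is even, we may assume $\im\rho=-T\le0$. Set
$$
b(x)=\int_0^1t^{n-1}e^{i\rho tx_1/\delta}\,dt.
$$
Then $\dv(xb)=\int_0^1\partial_t\big(t^ne^{i\rho tx_1/\delta}\big)dt=e^{i\rho x_1/\delta}$, and $\mcK$ multiplies this function by $\kappa(\rho)=0$. Multiply $b$ by a cutoff that equals one on $B_{1+\delta}$, is supported in $B_{1+2\delta}$, and has gradient at most $C/\delta$. By \eqref{exact}, the resulting function, still called $b$, satisfies
$$
\mcL_bu^*=0\mbox{ in }\Omega,\qquad|b|+\delta|\nabla b|\le Ce^{T/\delta}\mbox{ on }\R^n.
$$
Fix $\varphi\in C_c^\infty(B_1)$ with $\int\varphi(y)e^{i\rho y_1}dy\ne0$. The function $\varphi_\delta(x)=\varphi\big((x-(r-\delta)e_1)/\delta\big)$ is supported in $B_r$, and
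$$
C^{-1}\delta^ne^{Tr/\delta}\le\Big|\int e^{i\rho x_1/\delta}\varphi_\delta\,dx\Big|=\Big|\int b\,x\cdot\nabla\varphi_\delta\,dx\Big|\le C\delta^{n/2-1}\|b\|_{L^2(B_r)}.
$$
Let $b'$ be the real or the imaginary part of $b$, whichever has the larger norm in $L^2(B_r)$. For a sufficiently large constant $C'$, the smooth parameter $\vt=1+\delta e^{-T/\delta}b'/C'$ belongs to $\mcC$ and has state $u^*$. This proves \eqref{amb}.

Under \eqref{edge}, Lemma \ref{lem:complex} provides a zero with $|\im\rho|=\tau$, which gives the lower bound in \eqref{limit}. The upper bound follows from Theorem \ref{thm:main} if $\tau>0$, and from $\mathcal U_\ep(r)\le C$ if $\tau=0$.
\end{proof}

Both alternatives occur under \eqref{edge}. Non-increasing profiles $\omega$ have $\tau>0$ by Lemmas \ref{lem:real} and \ref{lem:complex}. On the other hand, if $\omega$ concentrates at $r=1/2$, then $m(\rho)$ converges pointwise to a positive multiple of $P(\rho/2)$. This function is not monotone, since $1-P/P_\infty$ is a normalized Bessel function. Hence $\tau=0$ for sufficiently concentrated profiles.

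The kernel $\gamma_\ep(h)=\ep^{-2}|h|^{-1}$, $n=1$, used for the data sets B, C, and D of \cite{dg}, does not satisfy \eqref{edge}. It also has $\tau=0$, because \eqref{mprime} gives $\kappa(\rho)=2(1-\cos\rho)/\rho^2$. Here the invisible perturbations are elementary. If $u$ is quadratic and $b$ is bounded and $\delta$-periodic with mean zero, then
$$
\mcL_bu(x)=\frac4{\ep^2}\int_x^{x+\delta}b(z)\big(u'(z)-u'(z-\delta)\big)dz=\frac{2u''}{\ep}\int_0^\delta b\,dz=0.
$$
The data set B has a quadratic state, so its parameter can be changed by such a perturbation throughout the domain without changing the state. Only a parameter grid finer than $\ep/2$ can represent these perturbations.

\subsection{The H\"older exponent}
\begin{thm}
Consider the data \eqref{ball} with $n\ge2$, any kernel \eqref{kernel}, and $\ep\le1/2$. For large $\Lambda$ there are $\vt_\Lambda\in\mcC$, equal to one outside $B_{1/4}$, such that
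$$
\|\vt_\Lambda-1\|\ge C^{-1}\Lambda^{-1},\qquad\|u(\vt_\Lambda)-u^*\|\le C\Lambda^{-3}.
$$
Thus $\Phi(t)$ in \eqref{main} cannot be replaced by $t^\alpha$ with $\alpha>1/3$.
\end{thm}
\begin{proof}
Take a small non-zero $\varphi\in C_c^\infty(B_{1/4}\cap\{x_1>0\})$. Put $b=\Lambda^{-1}\varphi\cos(\Lambda x_2/x_1)$ and $\vt=\vt_\Lambda=1+b\in\mcC$. The first bound follows from the Riemann--Lebesgue lemma. Since $x\cdot\nabla(x_2/x_1)=0$, we have $\dv(xb)=\Lambda^{-1}\dv(x\varphi)\cos(\Lambda x_2/x_1)$. Two integrations by parts in $x_2$ give $\|\dv(xb)\|_{H^{-2}}\le C\Lambda^{-3}$.

Let $w=u(\vt)-u^*$ and let $v\in V_c$ solve $-\mcL_\vt v=w$ in $\Omega$, so that $\|v\|+|||v|||\le C\|w\|$. Take $\chi\in C_c^\infty(\Omega)$ equal to one on $B_{1/2}$. In the weak sense,
$$
\mcL_\vt(\chi v)=-\chi w+v\mcL_\vt\chi+2\int\big(\chi(y)-\chi(x)\big)\big(v(y)-v(x)\big)\vt\Big(\frac{x+y}2\Big)\gamma_\ep(y-x)\,dy.
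$$
Because $\|\mcL_\vt\chi\|_\infty\le C$, each term has $L^2$ norm at most $C\|w\|$. By \eqref{mb}, $\jp\xi^2|\widehat k(\delta\xi)|\le CW(\xi)$, so \eqref{graph} gives $\|\mcK(\chi v)\|_{H^2}\le C\|w\|$. Finally, $\mcK\dv(xb)$ is supported in $B_{1/2}$, and \eqref{exact} yields
$$
\|w\|^2=\mcB_\vt(w,v)=-\mcB_b(u^*,v)=-\big(\dv(xb),\mcK(\chi v)\big)\le C\Lambda^{-3}\|w\|.
$$
This is the second bound.
\end{proof}

\section{Conclusions}\label{sec:con}
One state need not determine a midpoint parameter, even for data for which the local problem has a unique solution. For the kernels \eqref{kernel}--\eqref{edge} and the data \eqref{data}, the interior ambiguity is exponentially small as $\ep\to0$ when the symbol has no positive critical point. The quadratic state shows that this condition is necessary and that the rate is optimal.

Several cases remain open. Our upper bounds need a smooth exact parameter and a small interaction radius. They exclude kernels with a jump when $n+4s<3$, where \eqref{upper} fails. Our lower bounds use a quadratic state, whose volume constraint is not identically zero; we do not know whether the exponential term is also needed when $g\equiv0$. Finally, exact uniqueness is proved when the parameter is known in a fixed layer inside $\Omega$. It would be useful to know whether prescribing it only outside $\Omega$, or extrapolating it there as in \cite{dg}, is enough.

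\end{document}
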